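# NASS: Neyman-Adaptive Stratified Sampling for Shapley-like Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratifying coalitions by size reduces the variance of Shapley-like value estimates. The reduction is largest under Neyman's allocation, whose mean squared error after $m$ utility evaluations is about $V/m$ for a quantity $V$ that depends on the game. This allocation needs the variance of every stratum. We determine the cost of not knowing these variances, for exactly unbiased estimators with a hard budget.

Our main theorem covers utilities in $[0,1]$ and the Shapley, Banzhaf and Beta Shapley values (with fixed parameters at least 1). It holds for a large number $n$ of players and $4\le m\le\exp(n^{1/6})$. We give a linear-memory estimator with error $O(V/m+n/m^2)$ and prove that the additive term is optimal. If the leading term must be $(1+\eta)V/m$ for a fixed $\eta\in(0,0.02]$, the optimal additive term for the Shapley value has order $n/m^2+\min\{1/m,n^2/m^2\}$. In the same setting, $O((V/\varepsilon^2+\sqrt n/\varepsilon)\log(1/\delta))$ evaluations give an $(\varepsilon,\delta)$-approximation. Since $V=O(n)$, this recovers the best previous bound $O(n\varepsilon^{-2}\log(1/\delta))$ and improves it whenever $V=o(n)$.

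**Key words:** Shapley-like value; stratified sampling; Neyman allocation

## 1 Introduction

The Shapley value [22] and its relatives score a player by averaging marginal contributions over exponentially many coalitions. They are therefore estimated by sampling, and the main cost is the number of utility evaluations.

Coalitions of equal size often have similar utilities, which makes stratification by size attractive. Pang et al. [20] point out two obstacles under a limited budget: empty strata cause bias, and the variance-optimal allocation needs an expensive pilot sample. Their method ASSS addresses the first obstacle by dropping or merging strata, and it keeps the allocation of unstratified sampling. They leave the joint optimization of strata and sample sizes for future work.

*How close can an exactly unbiased estimator come to the finest size stratification with the best allocation, when the budget may not even cover the strata?* Our answer starts from the following observation.

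**Example 1.1.** Draw two coalitions $S,S'$ from a stratum and toss a coin with head probability $(v(S)-v(S'))^2$. The overall head probability $\nu$ is twice the variance of the stratum. On tails, give the stratum weight 0. On heads, keep tossing, and give it a weight equal to the waiting time for the next head. If $\nu>0$, the expected weight is $\nu\cdot\nu^{-1}=1$, and the expected number of tosses is 2. Thus a stratum can usually be left empty without bias, and effort goes to the strata where the utility varies.

Random weights add variance. For the vector of Shapley-like values, however, this added variance is damped by a factor $n-1$. We use this fact to build NASS (Neyman-Adaptive Stratified Sampling).

**Table 1.** Evaluations sufficient for Euclidean error $\varepsilon$ with probability $1-\delta$. The last row assumes the setting of Theorem 5.4, where $V=O(n)$.

| Method | Allocation | Evaluations | Memory |
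|---|---|---|---|
| ASSS [20] | fixed | $O(n\varepsilon^{-2}\log\frac n\delta)$ | $O(n)$ per stratum |
| Adalina [14] | fixed | $O(n\varepsilon^{-2}\log\frac1\delta)$ | $O(n)$ |
| NASS | learned | $O((V\varepsilon^{-2}+\sqrt n\,\varepsilon^{-1})\log\frac1\delta)$ | $O(n)$ per run |

Our contributions, all for utilities in $[0,1]$, are as follows.

- We give **exactly unbiased algorithms** that compete with Neyman's allocation. Their finite-sample bounds hold for the centered part of every Shapley-like value (Theorems 5.2 and 5.3).
- We prove **matching lower bounds** against all adaptive unbiased estimators, for the values and budgets named in the abstract (Theorem 5.4). A leading constant near 1 can cost a factor of order $n$ in the additive term.
- We derive a **game-dependent sample complexity** in that setting (Corollary 5.5). At fixed accuracy it is sublinear in $n$ whenever $V$ is.

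Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats static sampling, and Section 5 presents the algorithms and the main theorem. Section 6 gives examples and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

**Applications.** Shapley values are used in data valuation [4] and query answering [16]. Banzhaf values [24] and Beta Shapley values [10] weight the coalition sizes differently.

**Computation.** GELS [12], Stratified SVARM [9] and OFA [13] reuse each evaluation for many players. Two-stage approximations to Neyman's allocation [19] appear in [2, 26]. Regression adjustment [25] removes variance by fitting a surrogate game. It is complementary to allocation, and we do not compete with it on games that the surrogate fits well.

For scalar means and a fixed number of strata, adaptive allocation is asymptotically optimal [3, 17]. Carpentier and Munos [1] show that the minimax pseudo-regret with $K$ strata is $K^{1/3}m^{-4/3}$ up to logarithms. Their algorithm samples every stratum.

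The closest works are ASSS [20], Adalina [14] and EASE [15]. Adalina attains $O(n\varepsilon^{-2}\log(1/\delta))$ with a fixed size distribution and a learned control variate. EASE learns a surrogate and an allocation from a pilot by minimizing a first-order error criterion. That criterion is justified in [15] for budgets of order at least $n\operatorname{polylog}n$. To our knowledge, the optimal finite-budget gap to Neyman's allocation has not been determined for these values.

Several of our tools are classical. Example 1.1 combines rejection sampling of units [11] with inverse sampling [7], in the spirit of adaptive cluster sampling [23]. Unbiased averaging under a cost limit is due to Pathak [21]; see also [5]. Our lower bounds extend the Godambe–Joshi argument [6], and they hide rare events in the strata as in [1].

## 3 Preliminaries

### 3.1 Shapley-like Values

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. A *game* is a function $v:2^{\mathcal N}\to[0,1]$. A probability vector $(p_1,\dots,p_n)$ defines the value

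$$\phi_i=\sum_{S\subseteq\mathcal N\setminus\{i\}}\frac{p_{|S|+1}}{\binom{n-1}{|S|}}\bigl(v(S\cup\{i\})-v(S)\bigr).$$

The Banzhaf value has $p_k=\binom{n-1}{k-1}2^{1-n}$. The Beta Shapley value has $p_k=\binom{n-1}{k-1}\int_0^1t^{k-1}(1-t)^{n-k}g(t)\,dt$ for the density $g\propto t^{\beta-1}(1-t)^{\alpha-1}$. The Shapley value is the case $\alpha=\beta=1$.

We call these values *standard*, where $\alpha,\beta\ge1$ are fixed. Their *effective number of strata* is $J=\sqrt n$ for the Banzhaf value and $J=n$ otherwise. Positive constants $c,C$ may depend on $\alpha,\beta$. Norms are Euclidean, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

For $1\le k\le n-1$, stratum $k$ consists of the $N_k=\binom nk$ coalitions of size $k$. Write $\mathbb E_k$ for the uniform average over it. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $v$ there, and put $\bar k=\min(k,n-k)$. For $|S|=k$ define

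$$x_S=\frac{\mathbf 1_S-(k/n)\mathbf 1}{\sqrt{k(n-k)/n}},\qquad\theta_k=\mathbb E_k[v(S)x_S],$$

$$a_k=\sqrt{\frac n{k(n-k)}}\bigl((n-k)p_k+kp_{k+1}\bigr),\qquad b_k=\sqrt n\,(p_k-p_{k+1}).$$

Each $x_S$ is a unit vector orthogonal to $\mathbf 1$. Let $A=\sum_ka_k$. The next lemma rewrites the coalition-sum formula used in [13, 14].

**Lemma 3.1.** *We have $\phi=\psi+\chi\mathbf 1/\sqrt n$, where*

$$\psi=\sum_ka_k\theta_k,\qquad\chi=\sqrt n\bigl(p_nv(\mathcal N)-p_1v(\varnothing)\bigr)+\sum_kb_k\mu_k.$$

*Moreover, $\|\theta_k\|^2\le\sigma_k^2/(n-1)$.*

The main task is to estimate the centered part $\psi$, for which strata with $a_k=0$ can be ignored. Two evaluations determine $\chi$ for the Shapley value. Lemma A.2 handles $\chi$ for the other standard values.

### 3.2 The Monte Carlo Method

An estimator with budget $m$ makes at most $m$ evaluations on every run, possibly adaptively. It is *unbiased* if $\mathbb E\hat\phi=\phi$ for every game. We write $\operatorname{MSE}(v)=\mathbb E\|\hat\phi-\phi\|^2$.

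All our algorithms end with the same *sampling step*. Its inputs are weights $\hat a_k\ge0$, a distribution $q$ that is positive wherever $\hat a_k>0$, and samplers for random vectors $\xi_k$. It averages $m'$ independent copies of $\hat a_k\xi_k/q_k$ with $k\sim q$, and it returns 0 if all weights vanish. The result has mean $\sum_k\hat a_k\mathbb E\xi_k$ and variance at most

$$\frac1{m'}\sum_{k:\hat a_k>0}\frac{\hat a_k^2\,\mathbb E\|\xi_k\|^2}{q_k}.\tag{1}$$

Plain Monte Carlo takes $\hat a=a$, $q=a/A$ and $\xi_k=v(S)x_S$, with $S$ uniform in stratum $k$.

## 4 Static Stratified Sampling

Suppose that an oracle knows every $\mu_k$ and $\sigma_k$. If it averages $m_k$ copies of $(v(S)-\mu_k)x_S$ in stratum $k$, its error for $\psi$ is $\sum_ka_k^2(\sigma_k^2-\|\theta_k\|^2)/m_k$. By Lemma 3.1, the minimum over real allocations with $\sum_k m_k=m$ lies between $(1-\frac1{n-1})V/m$ and $V/m$, where

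$$V=V(v)=\Bigl(\sum_ka_k\sigma_k\Bigr)^2.$$

This is our benchmark. No unbiased method can do substantially better on the basis of the stratum variances alone, unless the strata are small.

**Theorem 4.1.** *Let $\eta\in(0,1)$, and let $\tau_k\in[0,\frac12]$ vanish whenever $N_k<m/\eta$. Every unbiased estimator with budget $m$ has a game with $\sigma_k\le\tau_k$ for all $k$ and $\operatorname{MSE}\ge(1-\eta)(\sum_ka_k\tau_k)^2/m$.*

**Limitations.** Call an estimator *static* if it chooses its coalitions without looking at utilities. This includes ASSS and Adalina. For unbiased static estimators, the gap to the benchmark has the same order as the worst-case error.

**Theorem 4.2.** *Fix a standard value and $D\ge1$. For large $n$ and $2\le m\le2^{n/4}$, every static unbiased estimator has a game with $\operatorname{MSE}\ge DV/m+cn/(Dm)$.*

Discarding empty strata also fails to give exact unbiasedness.

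**Example 4.3.** Apply the drop-and-renormalize rule of ASSS-A to the Shapley value with $n=2$ and $v(S)=\mathbb 1[S\ne\varnothing]$. The auxiliary dummy player has two strata, with weights $\frac13,\frac23$ and utilities $0,1$. If $t\ge1$ samples contain the dummy, its estimate has mean $\frac23+(2^t-2)/3^{t+1}$. Here $t$ is binomial with parameters $m$ and $\frac12$. The bias is therefore $\frac13(\frac56)^m+O((\frac23)^m)$, whichever fixed default is used for $t=0$. The corresponding estimates for the real players equal 1 whenever they are defined, so the bias passes to $\hat\phi$. Hence Theorem 5.3 of [20] does not hold as an exact statement for this rule.

## 5 Adaptive Stratified Sampling

### 5.1 Sample Allocation with Random Weights

Suppose that stratum $k$ has a coin with unknown head probability $\nu_k$. Algorithm 1 turns Example 1.1 into a procedure with a hard budget. Its closing trial restores the weight lost by truncating the waiting times.

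**Algorithm 1: Random weights and allocation.** The parameters are integers $r\ge2$ and $M\ge1$.

1. A *trial* draws $k\sim a/A$ and tosses coin $k$. On tails, it ends with $G=0$ and $h=1$. On heads, it continues with the same coin.
   - Toss until the next head, but at most $M$ times. Let $G$ be the number of these tosses.
   - Toss until $r$ further heads, but at most $rM$ times. Let $L$ be the number of these tosses, and set $h=\sqrt{r/L}$.
2. Run independent trials until $6rM$ tosses have been used, and discard an unfinished trial. Denote the completed trials by $(k_t,G_t,h_t)$ for $1\le t\le T$.
3. For the *closing trial*, draw $k_0\sim a/A$ and toss its coin $M$ times. Set $G_0=1$ if all tosses are tails and $G_0=0$ otherwise. Set $h_0=M^{-1/2}$.
4. Put $\omega_0=AG_0$ and $\omega_t=AG_t/T$ for $t\ge1$. Return
$$\hat a_k=\sum_{t\ge0:\,k_t=k}\omega_t,\qquad q_k\propto\sum_{t\ge0:\,k_t=k}\omega_th_t.$$

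**Theorem 5.1.** *Algorithm 1 returns at most $6M+1$ nonzero weights, with $\mathbb E\hat a_k=a_k$ and*

$$\mathbb E\sum_{k:\hat a_k>0}\frac{\hat a_k^2\nu_k}{q_k}\le\Bigl(\sqrt{\tfrac r{r-1}}\sum_ka_k\sqrt{\nu_k}+\frac{5A}{\sqrt M}\Bigr)^2.\tag{2}$$

*For any fixed vectors $\theta'_k$ that vanish when $\nu_k=0$,*

$$\operatorname{Var}\Bigl(\sum_k\hat a_k\theta'_k\Bigr)\le\frac{4A}M\sum_{k:\nu_k>0}\frac{a_k\|\theta'_k\|^2}{\nu_k}.\tag{3}$$

Neither bound contains a factor counting the strata.

### 5.2 Sampling with a Sharp Leading Constant

We first use the coins of Example 1.1. A toss costs two evaluations, and $\nu_k=2\sigma_k^2$.

**Algorithm 2.** The parameters are $r\ge2$, $M\ge1$ and $m'\ge1$.

1. Obtain $(\hat a,q)$ in one of two ways.
   - *Sparse pilot:* run Algorithm 1.
   - *Full pilot:* toss coin $k$ exactly $T_k=\lceil Ma_k^{2/3}/\sum_ja_j^{2/3}\rceil$ times, obtaining $X_k$ heads. Set $h_k=\sqrt{(X_k+1)/(T_k+1)}$, $\hat a=a$ and $q_k\propto a_kh_k$.
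2. For each $k$ with $\hat a_k>0$, let $\hat\mu_k$ be the average of $r$ fresh utilities from stratum $k$.
3. Run the sampling step with $m'$ draws and $\xi_k=(v(S)-\hat\mu_k)x_S$.

**Theorem 5.2.** *For every Shapley-like value, Algorithm 2 is unbiased for $\psi$. With the sparse pilot, it uses at most $20rM+m'$ evaluations, and*

$$\operatorname{Var}\hat\psi\le\frac{r+1}{(r-1)m'}\Bigl(\sqrt V+\frac{4A}{\sqrt M}\Bigr)^2+\frac{2A^2}{M(n-1)}.$$

*With the full pilot, it uses at most $2M+(r+2)n+m'$ evaluations, and*

$$\operatorname{Var}\hat\psi\le\frac{r+1}{rm'}\Bigl(\sqrt V+\frac{(\sum_ka_k^{2/3})^{3/2}}{\sqrt M}\Bigr)^2.$$

### 5.3 Sampling with the Smallest Additive Term

For $M\gg n$, random weights become costly. We then reserve them for utility differences that are too rare to appear in a pilot.

For independent uniform $S,S'$ in stratum $k$, put $y=v(S)-v(S')$ and $z=(x_S-x_{S'})/2$. Then $\mathbb E[yz]=\theta_k$, $\mathbb Ey^2=2\sigma_k^2$ and $\|z\|\le1$.

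**Algorithm 3.** The parameter is $M\ge\max(n,3)$. Set $H=\sum_k1/\bar k$, $\Lambda=\ln M$, $\rho_1=(\Lambda H)^{-1/2}$ and $\rho_2=1$.

1. In stratum $k$, draw $T_k=\lceil M/(\bar kH)\rceil$ copies of $y$. Let $Q_k$ be the sum of their squares.
2. Split each later difference from stratum $k$ as $y=f_0+f_1+f_2$, where
$$f_0=y\,\mathbb 1[y^2\le Q_k],\quad f_1=y\,\mathbb 1[Q_k<y^2\le\rho_1^2],\quad f_2=y\,\mathbb 1[y^2>\max(Q_k,\rho_1^2)].$$
3. Run the sampling step with $M$ draws, $\xi_k=f_0z$, $\hat a_k=a_k\mathbb 1[Q_k>0]$ and $q_k\propto a_k\sqrt{Q_k/T_k}$.
4. For $j=1,2$, run Algorithm 1 with $r=2$ and this $M$. A toss draws a fresh pair and shows heads with probability $f_j^2/\rho_j^2$. Then run the sampling step with $M$ draws and $\xi_k=f_jz$.
5. Return the sum of the three results.

**Theorem 5.3.** *For every Shapley-like value, Algorithm 3 is unbiased for $\psi$ and uses at most $62M$ evaluations. With an absolute constant $C$,*

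$$\operatorname{Var}\hat\psi\le C\Bigl(\frac VM+\frac{A^2}{M^2}+\frac{A\Lambda H}{M^2}\sum_{\bar k\le\Lambda^3H^2}a_k\Bigr).$$

### 5.4 Theoretical Analysis

#### 5.4.1 Comparison with the Oracle

The smallest additive term compatible with a leading constant $D$ is

$$R_D(n,m)=\inf_{\hat\phi}\ \sup_v\Bigl(\operatorname{MSE}(v)-\frac{D\,V(v)}m\Bigr).$$

The infimum is over all unbiased estimators of $\phi$ with budget $m$, stratified or not. The following is our main result.

**Theorem 5.4.** *Fix a standard value. There is a constant $D_0$ such that the following holds for each fixed $D$, all sufficiently large $n$, and $4\le m\le\exp(n^{1/6})$.*

*(a) If $1<D\le1.02$, then*
$$R_D(n,m)=\Theta\Bigl(\frac n{m^2}+\min\Bigl\{\frac1m,\frac{nJ}{m^2}\Bigr\}\Bigr).$$

*(b) If $D\ge D_0$, then*
$$R_D(n,m)=\Theta\Bigl(\frac n{m^2}\Bigr).$$

*The implied constants depend only on $D$ and the value. The upper bounds are attained by estimators that store $O(n)$ numbers.*

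For the Shapley value, part (a) has three regimes: $n/m^2$ for $m\le n$, then $1/m$ for $n\le m\le n^2$, and $n^2/m^2$ beyond. Part (b) shows that a larger leading constant removes the last two regimes. Its additive term is smaller by a factor of order $m$ than that of any static unbiased estimator (Theorem 4.2).

#### 5.4.2 Computational Complexity

An $(\varepsilon,\delta)$-approximation satisfies $\Pr(\|\hat\phi-\phi\|>\varepsilon)\le\delta$.

**Corollary 5.5.** *In the setting of Theorem 5.4, let $0<\varepsilon\le1$ and $0<\delta\le\frac12$. If $m\ge C(V/\varepsilon^2+\sqrt n/\varepsilon)$, then $O(\log(1/\delta))$ independent runs with budget $m$ yield an $(\varepsilon,\delta)$-approximation.*

The algorithms do not use $V$, and they do not certify that a given $m$ is large enough. The final selection among the runs need not be unbiased.

## 6 Examples and Guidelines

We report no experiments. The following calculations illustrate $V$ for the Shapley value, where $a_k=\sqrt{n/(k(n-k))}$.

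- **Voting.** In a majority game with weights in $[1,2]$, Hoeffding's inequality for sampling without replacement [8] gives $\sigma_k\le\exp(-(k-n/2)^2/n)$. Hence $V=O(1)$.
- **Airport.** For $v(S)=\max(S)/n$ with $v(\varnothing)=0$, we have $\sigma_k=O(1/k)$. Hence $V=O(1)$.
- **Data valuation.** If the accuracy on random training sets of size $k$ has standard deviation $O(k^{-1/2})$, then $V=O(\log^2n)$.

In the first two cases, error $\varepsilon_0/\sqrt n$ at fixed confidence takes $O(n/\varepsilon_0^2)$ evaluations for fixed $\varepsilon_0\le1$. The worst-case bound of [14] gives $O(n^2/\varepsilon_0^2)$.

As a guideline, use the sparse pilot for $m\le nJ$ and the full pilot beyond. Algorithm 3 has the better bound when $m\gg n$ and $V$ is so small that the additive term dominates.

## 7 Conclusions

Random stratum weights let an unbiased estimator compete with Neyman's allocation without covering the strata. For standard values and the stated budgets, we have determined the order of the remaining error for leading constants near 1 and for large ones. We leave open the range $1.02<D<D_0$, the optimal additive term for biased estimators, and the practical tuning of the constants.

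## Appendix A: The Decomposition and the Weights

**Proof of Lemma 3.1.** For $1\le|S|=k\le n-1$, the coefficient of $v(S)$ in $\phi_i$ is

$$\frac n{N_k}\Bigl(\frac{p_k}k\mathbb 1[i\in S]-\frac{p_{k+1}}{n-k}\mathbb 1[i\notin S]\Bigr)=\frac{a_k(x_S)_i+b_k/\sqrt n}{N_k}.$$

The coefficients of $v(\mathcal N)$ and $v(\varnothing)$ are $p_n$ and $-p_1$. By symmetry, $\mathbb E_kx_S=0$, and $\mathbb E_kx_Sx_S^\top$ is $1/(n-1)$ times the projection onto $\mathbf 1^\perp$. For a unit vector $u$, Cauchy–Schwarz gives

$$\langle u,\theta_k\rangle=\mathbb E_k[(v(S)-\mu_k)\langle u,x_S\rangle]\le\sigma_k/\sqrt{n-1}.\qquad∎$$

**Lemma A.1.** *For a standard value and large $n$:*

1. *$\sum_{\bar k\le t}a_k\le C\sqrt t$ for all $t>0$, and $(\sum_ka_k^{2/3})^3\le CnJ$. In particular, $V\le A^2\le Cn$.*
2. *There is a set $\mathcal K\subseteq[n/4,3n/4]$ of $\Theta(J)$ sizes on which $a_k\ge c\sqrt n/J$.*
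3. *$\sum_k|b_k|\le C$. Some set $\mathcal G$ of sizes satisfies $\sum_{k\in\mathcal G}b_k^2/a_k^2\le\Gamma:=Cn^{-1/5}$ and $\sum_{k\notin\mathcal G}b_k^2\le e^{-n^{1/5}}$.*

*Proof.* For a Beta value, $np_k=\mathbb Eg(X)$ with $X\sim\mathrm{Beta}(k,n-k+1)$. As $g$ is bounded, $p_k\le C/n$ and $a_k\le C/\sqrt{\bar k}$. This gives item 1. For $n/4\le k\le3n/4+1$, Chebyshev's inequality puts $X$ in $[1/8,7/8]$ with probability at least $\frac12$. Thus $p_k\ge c/n$ there, which gives item 2. Finally,

$$\frac{p_{k+1}}{p_k}=\frac{1+(\beta-1)/k}{1+(\alpha-1)/(n-k)}.$$

Hence $|b_k|\le C\sqrt n\,p_k/\bar k$ and $a_k\ge np_k/(\alpha\sqrt{\bar k})$. So $|b_k|\le C/(\sqrt n\,\bar k)$ and $b_k^2/a_k^2\le C/(n\bar k)$. Item 3 follows with $\mathcal G$ the set of all sizes.

For the Banzhaf value, put $P_k=N_k2^{-n}$. Then

$$a_k=4P_k\sqrt{k(n-k)/n},\qquad b_k=4P_k(k-n/2)/\sqrt n.$$

The bound $a_k\le4P_k\sqrt{\bar k}$ gives the first claim. We also have the usual binomial estimates $P_k\le Cn^{-1/2}e^{-c(k-n/2)^2/n}$ for all $k$, and $P_k\ge cn^{-1/2}$ for $|k-n/2|\le\sqrt n$. They give the rest of items 1 and 2, and $\sum_k|b_k|\le C$.

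Take $\mathcal G=\{k:|k-n/2|\le n^{3/5}\}$. On $\mathcal G$, the ratios $b_k^2/a_k^2=(k-n/2)^2/(k(n-k))$ sum to $O(n^{-1/5})$. Off $\mathcal G$, Hoeffding's inequality gives $b_k^2\le4ne^{-4n^{1/5}}$. ∎

**Lemma A.2.** *For a standard value, large $n$ and $m_1\ge1$, there are unbiased estimators of $\chi$ with*

1. *at most $m_1+2$ evaluations and variance at most $C/m_1$;*
2. *at most $m_1+n+1$ evaluations and variance at most $\Gamma V/m_1+e^{-n^{1/5}}$.*

*Proof.* Evaluate $v(\varnothing)$ and $v(\mathcal N)$. If $B=\sum_k|b_k|$ is zero, we are done. For item 1, draw $k$ with probability $|b_k|/B$ and average $m_1$ copies of $B\operatorname{sign}(b_k)v(S)$. For item 2, estimate $\mu_k$ from $1+\lfloor m_1b_k^2/(\Gamma a_k^2)\rfloor$ samples if $k\in\mathcal G$, and from one sample otherwise. Then use $\sum_ka_k^2\sigma_k^2\le V$. ∎

## Appendix B: Proof of Theorem 5.1

The unbiasedness in the next lemma is the principle of [5, 21]. We also need a variance bound.

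**Lemma B.1.** *Let $(Z_t,c_t)$ be i.i.d., where $Z_t$ is a square-integrable vector and $1\le c_t\le K$. Put $C_j=c_1+\dots+c_j$ and $T=\max\{j:C_j\le3K\}$. Let $\bar Z_j$ be the average of $Z_1,\dots,Z_j$. Then*

$$\mathbb E\bar Z_T=\mathbb EZ_1,\qquad\operatorname{Var}\bar Z_T\le\sqrt2\,\frac{\mathbb Ec_1}K\,\mathbb E\|Z_1\|^2.$$

*Proof.* Let $\mathcal E_j$ be generated by the unordered collection of the first $j$ pairs and by all later pairs. The difference

$$\Delta_j=\bar Z_j-\bar Z_{j+1}=(\bar Z_{j+1}-Z_{j+1})/j$$

is $\mathcal E_j$-measurable and has mean zero given $\mathcal E_{j+1}$. The event $\{T\le j\}=\{C_{j+1}>3K\}$ belongs to $\mathcal E_{j+1}$. Since $3\le T\le3K$ and $\bar Z_j\to\mathbb EZ_1$ in $L^2$,

$$\bar Z_T-\mathbb EZ_1=\sum_{j\ge1}\mathbb 1[T\le j]\,\Delta_j.$$

The terms are centered and orthogonal. Exchangeability gives $\mathbb E[\|\Delta_j\|^2\mid\mathcal E_{j+1}]\le j^{-2}\mathbb E[\|Z_{j+1}\|^2\mid\mathcal E_{j+1}]$. Also, $T\le j$ implies $C_j>2K$, an event independent of $Z_{j+1}$. Hence

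$$\operatorname{Var}\bar Z_T\le\mathbb E\|Z_1\|^2\sum_{j\ge1}j^{-2}\Pr(C_j>2K).$$

If $C_j>2K$, then $\sum_{s\ne t\le j}c_sc_t\ge C_j(C_j-K)>2K^2$. By Markov's inequality, this has probability at most $j^2u^2$, where $u=\mathbb Ec_1/(\sqrt2K)$. Finally, $\sum_j\min(u^2,j^{-2})\le\int_0^\infty\min(u^2,x^{-2})\,dx=2u$. ∎

**Cost.** A trial uses at most $1+M+rM\le K:=2rM$ tosses. Its expected cost is at most $2+r\le2r$. Lemma B.1 therefore applies with variance factor $\sqrt2/M$. A trial with $G>0$ uses at least $r$ tosses, so at most $6M+1$ weights are nonzero.

**Moments.** Condition on the stratum of a trial, and write $\nu=\nu_k$. If $\nu=0$, then $G=0$. Otherwise, the moments of a truncated geometric variable give

$$\mathbb EG=1-(1-\nu)^M,\qquad\mathbb EG^2\le\min(2/\nu,M).$$

Given an initial head, $h$ is independent of $G$. The untruncated waiting time $L_\infty$ for $r$ heads satisfies $\mathbb EL_\infty=r/\nu$ and $\mathbb E[(r-1)/(L_\infty-1)]=\nu$ [7]. Since $1/L\le1/L_\infty+1/(rM)$, we have, given an initial head,

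$$\mathbb Eh^{-2}\le\frac1\nu,\qquad\mathbb Eh^2\le\frac{r\nu}{r-1}+\frac1M.$$

**Unbiasedness and (3).** The completed trials give stratum $k$ expected weight $a_k(1-(1-\nu_k)^M)$. The independent closing trial adds $a_k(1-\nu_k)^M$. Hence $\mathbb E\hat a_k=a_k$.

Let $\Xi=A\sum_{\nu_k>0}a_k\|\theta'_k\|^2/\nu_k$. By Lemma B.1, the completed trials contribute variance at most $2\sqrt2\,\Xi/M$. The closing trial contributes at most $\Xi/M$, because $\nu(1-\nu)^M\le1/M$. This proves (3).

**Proof of (2).** By Cauchy–Schwarz within each stratum, the random sum in (2) is at most $UU'$, where

$$U=\sum_{t\ge0}\omega_th_t,\qquad U'=\sum_{t\ge0}\omega_t\nu_{k_t}/h_t.$$

Put $s=A^{-1}\sum_ka_k\sqrt{\nu_k}$. For a single trial, the moment bounds give

$$\mathbb E[Gh]\le\sqrt{\tfrac r{r-1}}\,s+M^{-1/2},\quad\mathbb E(Gh)^2\le5,\quad\mathbb E[G\nu/h]\le s,\quad\mathbb E(G\nu/h)^2\le2.$$

For the closing trial, $G_0h_0\le M^{-1/2}$ and $\mathbb E(G_0\nu_{k_0}/h_0)^2\le M\max_\nu\nu^2e^{-M\nu}\le1/M$. Lemma B.1 and Minkowski's inequality now yield

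$$\|U\|_{L^2}\le A\Bigl(\sqrt{\tfrac r{r-1}}\,s+\frac5{\sqrt M}\Bigr),\qquad\|U'\|_{L^2}\le A\Bigl(s+\frac3{\sqrt M}\Bigr).$$

Cauchy–Schwarz completes the proof. ∎

## Appendix C: Upper Bounds

### C.1 Proof of Theorem 5.2

Since $\mathbb E_kx_S=0$, the vector $\xi_k$ has mean $\theta_k$ for every value of $\hat\mu_k$. Together with $\mathbb E\hat a=a$, this proves unbiasedness. Given the pilot, averaging over $\hat\mu_k$ gives $\mathbb E\|\xi_k\|^2=(1+1/r)\nu_k/2$. By (1),

$$\operatorname{Var}\hat\psi\le\frac{1+1/r}{2m'}\,\mathbb E\sum_{k:\hat a_k>0}\frac{\hat a_k^2\nu_k}{q_k}+\operatorname{Var}\Bigl(\sum_k\hat a_k\theta_k\Bigr).$$

For the sparse pilot, apply (2), (3) and the bound $\|\theta_k\|^2/\nu_k\le1/(2(n-1))$ from Lemma 3.1. The cost before the sampling step is at most $2(6rM+M)+r(6M+1)\le20rM$.

For the full pilot, the last variance is zero, and the sum equals $(\sum_ka_kh_k)(\sum_ka_k\nu_k/h_k)$. We have $\mathbb Eh_k^2\le\nu_k+1/T_k$. For $\nu_k>0$ we also have $\mathbb Eh_k^{-2}=(1-(1-\nu_k)^{T_k+1})/\nu_k\le1/\nu_k$. By Minkowski's inequality, both factors have $L^2$ norm at most

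$$\sqrt{2V}+\sum_k\frac{a_k}{\sqrt{T_k}}\le\sqrt{2V}+\frac{(\sum_ka_k^{2/3})^{3/2}}{\sqrt M}.$$

Apply Cauchy–Schwarz. The cost bound follows from $\sum_kT_k\le M+n$. ∎

### C.2 Proof of Theorem 5.3

**Lemma C.1.** *Let $f$ be a function of a pair $(S,S')$ in stratum $k$, and let $\pi=\Pr(f\ne0)$. Then*

$$\|\mathbb E[fz]\|^2\le\mathbb Ef^2\cdot\frac{2\Lambda\pi+4/M}{\bar k}.$$

*Proof.* Match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Given $S\cap S'$ and the unordered matched pairs, their orientations are independent and uniform. For a unit vector $u$, the quantity $\langle u,\mathbf 1_S-\mathbf 1_{S'}\rangle$ is therefore a sum of random signs whose squared coefficients total at most 2.

Since $k(n-k)/n\ge\bar k/2$, Hoeffding's inequality gives $\Pr(\langle u,z\rangle^2>t)\le2e^{-\bar kt/2}$. Integrating above $t=2\Lambda/\bar k$ yields

$$\mathbb E\bigl[\langle u,z\rangle^2\mathbb 1[f\ne0]\bigr]\le(2\Lambda\pi+4/M)/\bar k.$$

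Apply Cauchy–Schwarz and maximize over $u$. ∎

The pilot costs at most $4M$ evaluations and step 3 costs at most $2M$. Each half of step 4 costs at most $28M$. Given the pilot, the three results are independent, with means $\sum_ka_k\mathbb E[f_jz]$ that sum to $\psi$. So the estimator is unbiased, and it suffices to bound the three expected conditional variances.

**The part $f_0$.** Put $h_k^2=Q_k/T_k$ and $e_k=\mathbb E[f_0^2\mid Q_k]\le2\sigma_k^2$, and read $0/0$ as 0. A fresh $y$ is exchangeable with the pilot values, so

$$\mathbb E\frac{e_k}{h_k^2}\le2T_k\,\mathbb E\frac{y^2}{Q_k+y^2}\le2.$$

Thus $\|h_k\|_{L^2}=\sqrt2\sigma_k$ and $\|e_k/h_k\|_{L^2}\le2\sigma_k$. By (1), the expected variance is at most

$$\frac1M\,\mathbb E\Bigl[\sum_ka_kh_k\cdot\sum_k\frac{a_ke_k}{h_k}\Bigr]\le\frac{2\sqrt2\,V}M.$$

**The parts $f_1$ and $f_2$.** Given the pilot, $\nu_k=\mathbb Ef_j^2/\rho_j^2\le2\sigma_k^2/\rho_j^2$ and $\mathbb E\|\xi_k\|^2\le\rho_j^2\nu_k$. By (1) and (2), the sampling step contributes $O(V/M+A^2/M^2)$.

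Let $\pi_{jk}$ be the probability that $f_j\ne0$ in stratum $k$, averaged over the pilot. By (3) and Lemma C.1, the random weights contribute at most

$$\frac{16A^2}{M^2}+\frac{8A\Lambda\rho_j^2}M\sum_k\frac{a_k\pi_{jk}}{\bar k}.\tag{4}$$

If $y^2>Q_k$, then $y^2$ is the strict maximum of $T_k+1$ exchangeable values. Hence $\pi_{jk}\le1/T_k\le\bar kH/M$. For $j=1$, this bounds the second term of (4) by $8A^2/M^2$.

For $j=2$, use the same bound on the sizes with $\bar k\le\Lambda^3H^2$. These give the last term in the theorem. For the other sizes, Markov's inequality also gives $\pi_{2k}\le2\sigma_k^2\Lambda H$. Taking the geometric mean of the two bounds,

$$\frac{\Lambda\pi_{2k}}{\bar k}\le\sigma_k\sqrt{\frac{2\Lambda^3H^2}{\bar kM}}\le\sigma_k\sqrt{\frac2M}.$$

These sizes therefore contribute $O(A\sqrt V/M^{3/2})=O(V/M+A^2/M^2)$. ∎

### C.3 Upper Bounds in Theorem 5.4

Return $\hat\phi=\hat\psi+\hat\chi\mathbf 1/\sqrt n$. The two parts are orthogonal, so their squared errors add. For large $n$, the restriction on $m$ gives $e^{-n^{1/5}}\le m^{-2}$.

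For (a), choose $\eta>0$ sufficiently small in terms of $D-1$. Put $r=\lceil1/\eta\rceil$, $M=\lfloor\eta m/(20r)\rfloor$ and $m_1=\lfloor\eta m\rfloor$.

- If $M=0$, then $m$ is bounded in terms of $\eta$. Use one plain Monte Carlo draw, and Lemma A.2(1) with one draw. This takes at most four evaluations and has error $O(n)=O_\eta(n/m^2)$.
- If $M\ge1$ and $m\le nJ$, use the sparse pilot and Lemma A.2(1).
- If $M\ge1$ and $m>nJ$, use the full pilot and Lemma A.2(2). For large $n$, we have $(r+3)n+1\le\eta m$ and $\Gamma\le\eta^2$.

In the last two cases, at least $m'=\lceil(1-3\eta)m\rceil$ evaluations remain for the sampling step. Apply Theorem 5.2, Lemma A.1(1) and the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. The leading term is $(1+O(\eta))V/m$. The additive terms are $O_\eta(n/m^2+1/m)$ and $O_\eta(nJ/m^2)$, respectively.

For (b), part (a) suffices when $m\le100n$. Otherwise use Algorithm 3 and Lemma A.2(2) with $M=m_1=\lfloor m/100\rfloor$. By Lemma A.1(1),

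$$A\Lambda H\sum_{\bar k\le\Lambda^3H^2}a_k\le C\sqrt n\,\Lambda^{5/2}H^2=O(n^{11/12}\log^2n)=O(n).$$

Hence $\operatorname{MSE}\le D_0V/m+Cn/m^2$.

Every procedure keeps a constant number of running sums per stratum and per player. The memory is therefore $O(n)$. ∎

**Proof of Corollary 5.5.** We use median selection [18]. By Theorem 5.4(b) and Markov's inequality, each run is within $\varepsilon/3$ of $\phi$ with probability at least $3/4$. With probability $1-\delta$, this holds for more than half of $O(\log(1/\delta))$ runs. Return the run at the center of the smallest ball that is centered at a run and contains a majority of the runs. That ball has radius at most $2\varepsilon/3$ and contains an accurate run, so the error is at most $\varepsilon$. ∎

## Appendix D: Lower Bounds

Fix an unbiased estimator, and let $\hat\psi$ be the projection of its output onto $\mathbf 1^\perp$. We may assume that it never repeats an evaluation and that the second moments below are finite. Let $I_S$ indicate that $S$ is evaluated, and put $T_k=\sum_{|S|=k}I_S$.

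We draw the game at random, since a lower bound on an average holds for at least one game. Unbiasedness gives

$$\mathbb E\operatorname{MSE}\ge\mathbb E\|\hat\psi\|^2-\mathbb E\|\psi\|^2.\tag{5}$$

### D.1 An Adaptive Godambe–Joshi Inequality

Suppose that the game is built from independent variables. Among them, let $\zeta_S$ be bounded variables such that $\zeta_S$ affects only $v(S)$. Put $\tilde\zeta_S=\zeta_S-\mathbb E\zeta_S$ and

$$W_k=\sum_{|S|=k}I_S\tilde\zeta_Sx_S.$$

Neither $I_S$ nor $(1-I_S)\hat\psi$ depends on $\zeta_S$. Nor does the event that both $S'$ and $S$ are evaluated, in that order. So the variables $I_S\tilde\zeta_S$ are centered and pairwise orthogonal, and

$$\mathbb E[\hat\psi I_S\tilde\zeta_S]=\mathbb E[\hat\psi\tilde\zeta_S]=\mathbb E[\psi\tilde\zeta_S].\tag{6}$$

In particular, let $v(S)=\zeta_S$ be i.i.d. within stratum $k$, with variance $\tau_k^2$. Then

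$$\mathbb E\langle\hat\psi,W_k\rangle=a_k\tau_k^2,\qquad\mathbb E\|W_k\|^2=\tau_k^2\,\mathbb ET_k,\qquad\mathbb E\|\psi\|^2=\sum_k\frac{a_k^2\tau_k^2}{N_k}.$$

Bessel's inequality gives $\mathbb E\|\hat\psi\|^2\ge\sum_{k:a_k\tau_k>0}a_k^2\tau_k^2/\mathbb ET_k$. By (5) and Cauchy–Schwarz,

$$\mathbb E\operatorname{MSE}\ge\frac{(\sum_ka_k\tau_k)^2}{\sum_{k:\tau_k>0}\mathbb ET_k}-\sum_k\frac{a_k^2\tau_k^2}{N_k}.\tag{7}$$

Taking $v(S)=\frac12\pm\tau_k$ with fair signs proves **Theorem 4.1**. ∎

### D.2 Theorem 4.2 and the Term $n/m^2$

The sizes in the set $\mathcal K$ of Lemma A.1 have $N_k\ge2^{n/4}\ge m$. Split $\mathcal K$ into $\ell=\lceil6D\rceil$ nearly equal groups. On the zero game, some group receives at most $m/\ell$ evaluations in expectation. The sum of the $a_k$ over this group is some $w\ge c\sqrt n/D$.

Let the utilities be independent Bernoulli($\pi$) variables on that group and zero elsewhere. We claim that the group receives at most $2m/\ell$ evaluations in expectation in both of the following cases.

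- The estimator is static and $\pi=\frac12$. Its choice of coalitions is then unchanged.
- The estimator is arbitrary and $\pi=1/m$. The run agrees with the run on the zero game until it sees a 1. This has probability at most $\pi m/\ell=1/\ell$, and at most $m$ evaluations follow.

Since $\mathbb E\sigma_k^2\le\pi(1-\pi)$ on the group, $\mathbb EV\le w^2\pi(1-\pi)$. By (7),

$$\mathbb E\Bigl[\operatorname{MSE}-\frac{DV}m\Bigr]\ge\frac{w^2\pi(1-\pi)}m\Bigl(\frac\ell2-1-D\Bigr)\ge\frac{c\,n\,\pi(1-\pi)}{Dm}.$$

The first case proves Theorem 4.2. The second gives $R_D\ge cn/(Dm^2)$ for every fixed $D\ge1$, which completes Theorem 5.4(b). ∎

### D.3 The Term $\min\{1/m,nJ/m^2\}$

We hide rare events in a random half of the strata. Finding these strata requires concentrated sampling, and a weak linear signal in every stratum makes such concentration costly.

**Construction.** Put $K=|\mathcal K|$, $a=\min_{k\in\mathcal K}a_k$, $d=n-1$, and

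$$\gamma=10^{-3},\qquad\lambda=\frac\gamma d,\qquad\pi=\gamma\min\Bigl(\lambda,\frac Km\Bigr),\qquad s^2=\frac{\pi(1-\pi)}4.$$

For $k\in\mathcal K$ and $|S|=k$, draw the following independently:

- a fair bit $t_k$;
- a centered Gaussian vector $u_k$ in $\mathbf 1^\perp$ with covariance $\gamma I_d$;
- a standard Gaussian $g_S$;
- a Bernoulli($\pi$) variable $\zeta_S$.

Put $Y_S=\langle u_k,x_S\rangle+g_S$, and let $\operatorname{cl}$ denote clipping to $[-\frac14,\frac14]$. Define

$$v(S)=\frac14+\frac a{a_k}\Bigl(\operatorname{cl}(sY_S)+\frac{t_k\zeta_S}2\Bigr)\in[0,1],$$

with $v=0$ on all other sizes. Note that $s^2\le1/n$ and $s^4\le1/m$. In Steps 1 and 2, expectations are conditional on $t=(t_k)$.

**Step 1: the norm of $\psi$.** Let $\kappa=\Pr(|sY_S|\le\frac14)=1-O(1/n)$. By Gaussian integration by parts, the residual $\operatorname{cl}(sY_S)-\kappa sY_S$ is orthogonal to every linear function of the Gaussian variables. Its second moment is therefore at most $\mathbb E(\operatorname{cl}(sY_S)-sY_S)^2\le Cs^6$.

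Also, $N_k^{-1}\sum_{|S|=k}Y_Sx_S$ has second moment $\lambda+1/N_k$. The $\zeta_S$ add at most $s^2/N_k$ to the second moment of $a_k\theta_k/a$. Different strata contribute independent centered vectors, so

$$\mathbb E\|\psi\|^2\le a^2s^2K\Bigl(\kappa^2\lambda+\frac Cm\Bigr),\qquad\mathbb E\langle\psi,u_k\rangle=as\kappa\gamma.\tag{8}$$

**Step 2: the norm of $\hat\psi$.** Let $\mathcal F$ be generated by the estimator's randomness, all $\zeta_S$, and the $Y_S$ of the evaluated coalitions. The output is $\mathcal F$-measurable. Each query is determined by earlier information, so the likelihood of $(u_k)$ is the usual product of Gaussian densities.

Given $\mathcal F$, the $u_k$ are thus independent Gaussians with precision $\gamma^{-1}I_d+\sum_{|S|=k}I_Sx_Sx_S^\top$. This matrix has trace $d/\gamma+T_k$, so its inverse has trace at least $d\gamma/(1+\lambda T_k)$. Put $\bar u_k=\mathbb E[u_k\mid\mathcal F]$ and $F(x)=x/(1+\lambda x)$. Then

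$$\mathbb E\|\bar u_k\|^2\le\gamma^2\,\mathbb EF(T_k),\qquad\mathbb E\langle\hat\psi,\bar u_k\rangle=\mathbb E\langle\hat\psi,u_k\rangle=as\kappa\gamma.$$

The last equality uses unbiasedness and (8). By (6),

$$\mathbb E\langle\hat\psi,W_k\rangle=2as^2t_k,\qquad\mathbb E\|W_k\|^2=4s^2\,\mathbb ET_k.$$

The $\bar u_k$ are orthogonal in $L^2$, since the centered vectors $u_k$ are independent both before and after conditioning. Each $W_l$ is $\mathcal F$-measurable and centered given the Gaussian variables. Hence $\mathbb E\langle\bar u_k,W_l\rangle=\mathbb E\langle u_k,W_l\rangle=0$. Bessel's inequality, (5) and (8) give

$$\mathbb E[\operatorname{MSE}\mid t]\ge a^2s^2\sum_{k\in\mathcal K}\Bigl[\kappa^2\Bigl(\frac1{\mathbb E[F(T_k)\mid t]}-\lambda\Bigr)+\frac{t_k}{\mathbb E[T_k\mid t]}-\frac Cm\Bigr].$$

**Step 3: the bits $t_k$ are hard to learn.** For $j=0,1$, let $F_j$ and $L_j$ be the averages over $k\in\mathcal K$ of $\mathbb E[F(T_k)\mid t_k=j]$ and $\mathbb E[T_k\mid t_k=j]$. The budget gives $L_0+L_1\le2m/K$. Averaging the last display and applying Jensen's inequality yields

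$$\mathbb E\operatorname{MSE}\ge a^2s^2K\Bigl[\frac{\kappa^2}2\Bigl(\frac1{F_0}-\lambda+\frac1{F_1}-\lambda+\frac1{L_1}\Bigr)-\frac Cm\Bigr].\tag{9}$$

Since $F$ is concave, $1/F_j-\lambda\ge1/L_j$.

For a second bound on $F_1$, fix all randomness except $t_k$ and the $\zeta_S$ of size $k$. Suppose that the run with $t_k=0$ evaluates $x$ coalitions of that size. With probability at least $1-\pi x$, all of them have $\zeta_S=0$, and the run with $t_k=1$ is identical. Since $F\le1/\lambda$, the expected value of $F(T_k)$ in the second run is at most

$$F(x)+\pi x\bigl(1/\lambda-F(x)\bigr)=(1+\pi/\lambda)F(x).$$

Thus $F_1\le(1+\pi/\lambda)F_0$, and

$$\frac1{F_1}-\lambda\ge\Bigl(1-\frac\pi\lambda\Bigr)\Bigl(\frac1{F_0}-\lambda\Bigr)-\pi\ge\frac{1-\gamma}{L_0}-\frac{\gamma K}m.$$

Average this bound with $1/F_1-\lambda\ge1/L_1$. The inner sum in (9) is then at least

$$\frac{3-\gamma}2\Bigl(\frac1{L_0}+\frac1{L_1}\Bigr)-\frac{\gamma K}{2m}\ge(3-2\gamma)\frac Km.$$

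Consequently,

$$\mathbb E\operatorname{MSE}\ge\frac{a^2s^2K^2}m\bigl(1.499-o(1)\bigr),\tag{10}$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $m$.

**Step 4: comparison with the oracle.** We have $\mathbb E[a_k^2\sigma_k^2\mid t]\le a^2s^2(1+\gamma)(1+t_k)$. By Minkowski's inequality,

$$\mathbb EV\le a^2s^2(1+\gamma)\,\mathbb E\Bigl(\sum_{k\in\mathcal K}\sqrt{1+t_k}\Bigr)^2=a^2s^2K^2(1+\gamma)\Bigl(\frac{3+2\sqrt2}4+o(1)\Bigr).$$

Now $1.02\cdot1.001\cdot(3+2\sqrt2)/4<1.488$. For $D\le1.02$ and large $n$, (10) therefore gives $R_D\ge0.01\,a^2s^2K^2/m$. By Lemma A.1(2), $a^2K^2\ge cn$ and $s^2\ge c\min(1/n,J/m)$. Hence

$$R_D\ge c\min\Bigl\{\frac1m,\frac{nJ}{m^2}\Bigr\}.$$

Together with Appendix D.2, this completes Theorem 5.4(a). ∎
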